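# Products and Commutation Characterize the Multivariate Chebyshev Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse interpolation in terms of generalized Chebyshev polynomials relies on two identities, a product rule and a commutation property. Both are usually derived from a root system. We prove that, for an orthogonal basis, they force a root system to exist. In any number of variables, the only such polynomial bases are the generalized Chebyshev polynomials of the first and second kind and an explicit list of hybrids of the two. We assume nothing about degrees, the index set, symmetry or growth. The classification holds in any finitely generated domain, and it characterizes the representation rings of connected reductive groups among infinite fusion rings.

## 1 Introduction

An algorithm of Prony type recovers a short sum of basis functions by reading its values as the moments of a linear form with finite support. Hubert and Singer [HS] designed such an algorithm for the generalized Chebyshev polynomials of a root system [HW]. Two identities make it work.

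The first is a *commutation property*. There are distinct points $x_\alpha$, one for each basis element, such that $P_\alpha(x_\beta)=P_\beta(x_\alpha)$ after normalization. It turns evaluations into moments. The second is a *product rule*. The product $P_\alpha P_\beta$ is a sum of basis elements whose number is bounded independently of $\beta$. It turns moments into the entries of a Hankel matrix.

In [HS] both identities come from the Weyl group. We ask whether the implication can be reversed: does an orthogonal basis that satisfies them have to come from a root system?

The answer is yes (Theorem 2.5). From such a basis of a finitely generated domain we reconstruct a lattice, a finite group acting on it, and a root system. The basis elements turn out to be symmetrized Weyl characters, and the points $x_\alpha$ come from a geometric progression in a torus. Laurent monomials and the Chebyshev polynomials of the two kinds, the three families treated in [HS], are the extreme cases. For a polynomial ring, each irreducible root system contributes two, three, four or six bases (Corollary 5.4).

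The closest earlier result is Leonard's theorem [Le]. It identifies the univariate orthogonal polynomials that have a duality with the Askey–Wilson polynomials and their limits. It does not require integer coefficients, but it concerns one variable and a basis with $\deg P_k=k$. In several variables, Macdonald polynomials have the commutation property [Ch], and hybrid characters are studied in [MMP]. These works start from a root system. Steinberg and Farkas [St, Fa] recognize Weyl groups among finite groups acting on a given lattice. A reductive group is known to be determined by its representation semiring [KLV], and an axiomatic framework for Prony's method is proposed in [KRO]. We know of no earlier result that produces the lattice and the group from the two identities.

Our proof studies the graph of the product rule near a generic index. By commutation, its vertices are embeddings of the algebra in a field, and field automorphisms permute them transitively. The main task is to show that this group of automorphisms is crystallographic. The decisive step is Proposition 3.5, where positivity of the product rule shows that the group is linear.

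Several ideas are adapted from elsewhere. Passing operator identities through a duality goes back to the bispectral problem [DG]. Reading a recurrence from the extreme entries of such an identity is familiar from tridiagonal pairs [Te]. A generic graph is attached to a correspondence of curves in [Kr]. The argument on invariant means in Section 4.1 follows Furstenberg [Fu].

Section 2 gives the definitions and states the classification. Section 3 constructs the generic graph and its group. Section 4 produces the torus, and Section 5 the root system. Section 6 discusses the hypotheses.

## 2 Admissible bases

In this section we state the properties under study and check them for the bases that come from root systems. Throughout, $A$ is a finitely generated commutative $\mathbb C$-algebra without zero divisors, of dimension $n\ge1$. We write $X$ for its variety and $F$ for its fraction field. The main example is $\mathbb C[X_1,\dots,X_n]$.

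### 2.1 Three properties

**Definition 2.1.** Let $(P_\alpha)_{\alpha\in I}$ be a basis of $A$ that contains $P_0=1$, and write $P_\alpha P_\beta=\sum_\nu c_{\alpha\beta}^\nu P_\nu$. The basis is *admissible* if it has the following properties.

* **(P)** *Products.* The $c_{\alpha\beta}^\nu$ are nonnegative integers, and $\sup_\beta\sum_\nu c_{\alpha\beta}^\nu<\infty$ for each $\alpha$.
* **(O)** *Orthogonality.* There are an involution $\alpha\mapsto\alpha^*$ of $I$ and numbers $\eta_\alpha>0$ such that $c_{\alpha\beta}^\nu\,\eta_\nu=c_{\alpha^*\nu}^\beta\,\eta_\beta$.
* **(C)** *Commutation.* There are pairwise distinct points $x_\alpha\in X$, called the *nodes*, such that $P_\alpha(x_0)\ne0$ and
$$\frac{P_\alpha(x_\beta)}{P_\alpha(x_0)}=\frac{P_\beta(x_\alpha)}{P_\beta(x_0)}\qquad\text{for all }\alpha,\beta\in I.$$

Property (O) holds, with $\eta_\alpha=\|P_\alpha\|^2$, when the basis is orthogonal for a positive measure on whose support $\overline{P_\alpha}=P_{\alpha^*}$.

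To see the link with interpolation, let $f=\sum_{i=1}^r b_iP_{\lambda_i}$ and consider the linear form $\Omega(g)=\sum_i b_iP_{\lambda_i}(x_0)\,g(x_{\lambda_i})$. By (C) we have $\Omega(P_\beta)=P_\beta(x_0)f(x_\beta)$. By (P), each entry in row $\alpha$ of the Hankel matrix $(\Omega(P_\alpha P_\beta))$ costs a bounded number of evaluations of $f$.

### 2.2 Chebyshev bases

**Definition 2.2.** A *Chebyshev datum* $(M,H,R)$ consists of a lattice $M$, a finite group $H\subset\mathrm{GL}(M)$ and a finite, possibly empty, $H$-stable set $R\subset M\setminus\{0\}$. For each $\rho\in R$ we require that:

1. $H$ contains a reflection $s_\rho$ with $s_\rho\rho=-\rho$ and $m-s_\rho m\in\mathbb Z\rho$ for all $m\in M$;
2. the only multiples of $\rho$ in $R$ are $\pm\rho$.

Thus $R$ is the root system of a connected reductive group whose maximal torus $\mathbb T$ has character lattice $M$. We write $t^m$ for the monomials of $\mathbb C[M]=\mathbb C[\mathbb T]$. Choose positive roots $R^+$, with half sum $\delta$. Then $H=\mathcal W\rtimes H_0$, where $\mathcal W$ is the Weyl group and $H_0$ is the stabilizer of $R^+$. For dominant $m\in M$, the irreducible character of highest weight $m$ is

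$$\Xi_m=\frac1\Upsilon\sum_{\sigma\in\mathcal W}\det(\sigma)\,t^{\sigma(m+\delta)-\delta},\qquad \Upsilon=\prod_{\rho\in R^+}(1-t^{-\rho}).\tag{2.1}$$

For an $H_0$-orbit $O$ of dominant weights, put $\Xi_O=\sum_{m\in O}\Xi_m$. The $\Xi_O$ form a basis of $\mathbb C[M]^H$, the *Chebyshev basis* of the datum. They are orthogonal for the weight $|\Upsilon|^2$ on the compact torus.

**Proposition 2.3.** *A Chebyshev basis is admissible.*

*Proof.* The product $\Xi_O\Xi_{O'}$ is an $H_0$-invariant character, and $\Xi_m\Xi_{m'}$ has at most $\Xi_m(1)$ irreducible summands. This gives (P). Orthogonality of characters gives (O), with $\eta_O=|O|$.

For (C) we argue as in [HS]. Fix an $H$-invariant inner product and a real $\xi>1$. Define $y_m\in\mathbb T$ by $t^{m'}(y_m)=\xi^{\langle m+\delta,m'\rangle}$. Let $\epsilon$ be the character of $H$ that equals $\det$ on $\mathcal W$ and $1$ on $H_0$. The sum
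$$S(m,m')=\sum_{\sigma\in H}\epsilon(\sigma)\,\xi^{\langle\sigma(m+\delta),\,m'+\delta\rangle}$$
is symmetric, and $S(0,m')\neq0$ for dominant $m'$ by the denominator formula. For $m\in O$ we have $\Xi_O(y_{m'})=|O|\,S(m,m')/S(0,m')$, which gives the required symmetry. The nodes are distinct because, for dominant weights, $m+\delta$ and $m'+\delta$ are $H$-conjugate only if $m'\in H_0m$. ∎

**Example 2.4.** For $H=1$ we obtain the Laurent monomials. Let $M$ be the weight lattice of a root system $\Phi$ and $H$ its Weyl group. Then $R=\emptyset$ gives the Chebyshev polynomials of the first kind, up to normalization, and $R=\Phi$ gives those of the second kind.

In type $A_1$ we have $M=\mathbb Z$ and $\Phi=\{\pm2\}$. A third choice, $R=\{\pm1\}$, gives $t^k+t^{k-1}+\dots+t^{-k}$, the Chebyshev polynomials of the fourth kind.

### 2.3 The classification

**Theorem 2.5.** *Let $(P_\alpha)_{\alpha\in I}$ be an admissible basis of $A$. There are a Chebyshev datum $(M,H,R)$, an isomorphism $A\cong\mathbb C[M]^H$ and a bijection $\alpha\mapsto O(\alpha)$ such that each $P_\alpha$ is a positive multiple of $\Xi_{O(\alpha)}$.*

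*Moreover, there are $y_0\in\mathbb T$ and an injective homomorphism $\tau:M\to\mathbb T$ such that $x_\alpha$ is the $H$-orbit of $y_0\,\tau(m)$ for $m\in O(\alpha)$.*

The proof occupies Sections 3 to 5. We often use Dedekind's lemma: distinct homomorphisms from $A$ to a field are linearly independent. Apart from textbook facts, we need two results.

* **Tits [Ti].** A finitely generated subgroup of $\mathrm{GL}_N(\mathbb C)$ either contains a nonabelian free group or has a solvable subgroup of finite index. The latter therefore holds if the group is amenable.
* **Laurent [La].** In a complex torus, the Zariski closure of any subset of a finitely generated subgroup is a finite union of translates of subtori.

## 3 The generic graph and its symmetries

From now on $(P_\alpha)$ is an admissible basis of $A$. In this section we construct a finite cover of $X$ on which a linear algebraic group acts transitively.

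### 3.1 Difference equations

Put $Q_\beta=P_\beta/\sqrt{\eta_\beta}$ and $e_\beta=Q_\beta(x_0)$. For $f\in A$, define a matrix $a_f$ and a linear operator $L_f$ on $A$ by
$$fQ_\beta=\sum_\nu a_f(\beta,\nu)\,Q_\nu,\qquad L_fP_\lambda=f(x_\lambda)\,P_\lambda .$$
Both depend linearly and multiplicatively on $f$. Write $a_\alpha$ for $a_{P_\alpha}$. By (O),
$$a_\alpha(\beta,\nu)=\sqrt{c_{\alpha\beta}^\nu\,c_{\alpha^*\nu}^\beta}=a_{\alpha^*}(\nu,\beta)\ \ge 0 .$$
By (P), each $a_f$ has finitely many distinct entries and a bounded number of nonzero entries in each row. No row vanishes if $f\ne0$.

Fix a finite set $J=J^*\subset I$, containing $0$, such that the $P_\alpha$ with $\alpha\in J$ generate $A$. Let $A_k$ be the span of the products of $k$ of these generators, and put $P=\sum_{\alpha\in J}P_\alpha$.

Call $\beta$ and $\nu$ *adjacent* if $a_P(\beta,\nu)>0$. This makes $I$ a graph of bounded degree with a loop at each vertex. By positivity, the balls of radius $k$ are the supports of the rows of $a_P^k$. Each $a_f$ is supported within bounded distance of the diagonal. The graph is connected because $a_\alpha(0,\alpha)>0$.

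**Lemma 3.1.**

1. *For all $f,g\in A$ and $\beta\in I$,*
$$e_\beta\,(L_fg)(x_\beta)=\sum_\nu a_f(\beta,\nu)\,e_\nu\,g(x_\nu).\tag{3.1}$$
2. *The nodes are Zariski dense in $X$.*
3. *The only ideals of $A$ that are stable under all $L_f$ are $0$ and $A$.*

*Proof.* Property (C) reads $e_\beta Q_\lambda(x_\beta)=e_\lambda Q_\beta(x_\lambda)$. For $g=Q_\lambda$, both sides of (3.1) are therefore equal to $e_\lambda\,(fQ_\beta)(x_\lambda)$.

If $\sum b_\lambda Q_\lambda$ vanishes at all nodes, then $\sum b_\lambda e_\lambda Q_\beta(x_\lambda)=0$ for all $\beta$. The nodes are distinct, so all $b_\lambda$ are zero.

Since the nodes are distinct, a stable ideal is spanned by basis elements. If it contains $P_\lambda$, it contains every basis element that occurs in $P_{\lambda^*}P_\lambda$. By (O), $P_0=1$ is one of them. ∎

### 3.2 Passing to a generic node

By Lemma 3.1.2 there is an ultrafilter $\mathcal U$ on $I$ that contains $\{\beta: f(x_\beta)\ne0\}$ for every nonzero $f\in A$. Form the ultrapowers $I^{\mathcal U}$ and $\mathbb C^{\mathcal U}$, and let $o\in I^{\mathcal U}$ be the class of the identity map.

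Each $v\in I^{\mathcal U}$ defines a nonzero element $e_v\in\mathbb C^{\mathcal U}$ and a $\mathbb C$-algebra homomorphism
$$\phi_v:A\to\mathbb C^{\mathcal U},\qquad f\mapsto f(x_v).$$
The $\phi_v$ are distinct, because the nodes are distinct and $A$ is finitely generated. The map $\phi_o$ is injective, and we use it to identify $A$ with its image.

Since $a_f$ has finitely many distinct entries, each $a_f(v,w)$ is an ordinary complex number. The *generic graph* $\mathcal V$ is the connected component of $o$ in $I^{\mathcal U}$. All our matrix identities involve sums of bounded length, so they remain valid on $\mathcal V$. We divide all $e_v$ by $e_o$, so that $e_o=1$. Then (3.1) becomes

$$e_v\,\phi_v(L_fg)=\sum_{w\in\mathcal V}a_f(v,w)\,e_w\,\phi_w(g).\tag{3.2}$$

In particular $L_f=\sum_{w\in\Sigma_f}a_f(o,w)\,e_w\,\phi_w$, where $\Sigma_f$ denotes the support of row $o$ of $a_f$.

Let $\mathcal E$ be the algebra of operators on $A$ generated by the multiplications and the $L_f$. Each $E\in\mathcal E$ has a matrix, defined by $EQ_\beta=\sum_\nu E(\beta,\nu)Q_\nu$, which induces a matrix $\widehat E$ on $\mathcal V$. The map $E\mapsto\widehat E$ reverses products. It sends multiplication by $f$ to $a_f$, and it sends $L_f$ to
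$$D_f=\operatorname{diag}(\phi_v(f))_{v\in\mathcal V}.$$

**Lemma 3.2.** *The map $E\mapsto\widehat E$ is injective.*

*Proof.* By (3.1), the columns $(e_\nu g(x_\nu))_\nu$, for $g\in A$, form a space that is stable under the matrices of $\mathcal E$. A nonzero column of this form is nonzero $\mathcal U$-almost everywhere. If $\widehat E=0$, almost all rows of the matrix of $E$ vanish, so this matrix annihilates all these columns. As the nodes are distinct, $E=0$. ∎

Let $B$ be the ring generated by the $\phi_v(A)$, for $v\in\mathcal V$, and let $K$ be its fraction field.

**Proposition 3.3.** *The ring $B$ is integral over $A$, and all $e_v$ lie in $K$. There is a group $\Gamma$ of $\mathbb C$-automorphisms of $K$ that acts faithfully and transitively on $\mathcal V$, with*
$$\gamma\circ\phi_v=\phi_{\gamma v},\qquad a_f(\gamma v,\gamma w)=a_f(v,w),\qquad \gamma(e_v)=e_{\gamma v}/e_{\gamma o}.$$
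*The extension $K/F$ is Galois, and its group is the stabilizer $H$ of $o$.*

*Proof.* Let $w_1,\dots,w_s$ be the neighbours of $v$. By Dedekind's lemma there are $g_1,\dots,g_s\in A$ such that the matrix $(\phi_{w_i}(g_j))$ is invertible. Apply (3.2) to $f=P$ and $g=hg_j$ and solve. This gives
$$a_P(v,w_i)\,\frac{e_{w_i}}{e_v}\,\phi_{w_i}(h)=\sum_j b_{ij}\,\phi_v\big(L_P(hg_j)\big),$$
with $b_{ij}\in K$ independent of $h\in A$. Taking $h=1$ shows that $e_{w_i}/e_v\in K$. Moreover $\phi_{w_i}(A)$ lies in a finitely generated module over the Noetherian ring $\phi_v(A)$, so its elements are integral over $\phi_v(A)$.

By connectedness, $B$ is integral over each $\phi_v(A)$. Hence $\phi_v(A)$ has dimension $n$ and $\phi_v$ is injective. It therefore extends to an automorphism of the algebraic closure $\bar F$ of $F$ in $\mathbb C^{\mathcal U}$.

Suppose that a $\mathbb C$-automorphism $\gamma$ of $\bar F$ satisfies $\gamma\phi_v=\phi_{v'}$. Apply $\gamma$ to (3.2) at $v$ and compare with (3.2) at $v'$. By Dedekind's lemma, $\gamma$ carries the $\phi_w$ with $w$ adjacent to $v$ onto those with $w$ adjacent to $v'$. By connectedness it induces a permutation of $\mathcal V$. The same comparison gives, for all $v$ and $w$,
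$$a_\alpha(v,w)\,\gamma(e_w/e_v)=a_\alpha(\gamma v,\gamma w)\,e_{\gamma w}/e_{\gamma v}.$$
Multiply this by the identity for $(\alpha^*,w,v)$. We get $a_\alpha(v,w)^2=a_\alpha(\gamma v,\gamma w)^2$. By positivity $a_\alpha$ is invariant, and the formula for $\gamma(e_v)$ follows.

Let $\Gamma$ be the group of restrictions to $K$ of these automorphisms. It is transitive because each $\phi_v$ extends to $\bar F$. All of $\operatorname{Gal}(\bar F/F)$ fixes $\phi_o$ and hence preserves $K$, which proves the last assertion. ∎

We shall need to isolate some terms of an operator. For $r=\sum_j r_j\otimes r'_j\in A\otimes A$, put
$$r(w)=\sum_j r_j\,\phi_w(r'_j),\qquad r*E=\sum_j r_j\,E\,r'_j .$$
If $E=\sum_w b_w\phi_w$, then $r*E=\sum_w r(w)\,b_w\phi_w$.

**Lemma 3.4.** *Let $\Sigma'\subset\Sigma$ be finite $H$-stable subsets of $\mathcal V$. Some $r\in A\otimes A$ vanishes on $\Sigma\setminus\Sigma'$ and at no point of $\Sigma'$.*

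*Proof.* Choose $h\in A$ such that the $\phi_w(h)$, for $w\in\Sigma$, are distinct. The polynomial $\prod_{w\in\Sigma\setminus\Sigma'}(Z-\phi_w(h))$ has coefficients in $K^H=F$. Clear denominators to get $\sum_j r_jZ^j$, and take $r'_j=h^j$. ∎

### 3.3 The group is linear

For $f\in A$, let $V_f\subset B$ be the $\mathbb C$-span of the $\phi_v(f)$, for $v\in\mathcal V$. It is stable under $\Gamma$.

**Proposition 3.5.**

1. *The space $V_f$ is finite dimensional.*
2. *If $\Sigma_g\subset\Sigma_f$, then $g\in V_f$.*

*Proof.* 1. By Proposition 3.3, the $\phi_w(P)$ with $w\in\Sigma_f$ are roots of a monic polynomial $Z^d+\sum_{j<d}g_jZ^j$ over $A$. Hence $L_fP^d+\sum_{j<d}g_jL_fP^j=0$ in $\mathcal E$. Passing to matrices on $\mathcal V$ gives
$$a_P^d\,D_f=-\sum_{j<d}a_P^j\,D_f\,a_{g_j}.$$

Consider the entry $(v,w)$, where $v$ and $w$ are at distance $d$. On the left it is $\phi_w(f)$ times a positive number. On the right it is a $\mathbb C$-linear combination of the $\phi_{w'}(f)$ with $w'$ at distance less than $d$ from $v$.

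If $w$ is at distance at least $d$ from $o$, we can take $v$ on a shortest path from $o$ to $w$. All these $w'$ are then closer to $o$ than $w$ is. By induction, $V_f$ is spanned by the $\phi_w(f)$ with $w$ at distance less than $d$ from $o$.

2. Let $\mathcal A$ be the image of $F\otimes A$ in $K^{\Sigma_f}$ under $b\otimes h\mapsto(b\,\phi_w(h))_w$. It is a finite dimensional $F$-algebra. By (3.2), $L_f$ and $L_g$ induce $F$-linear forms $\mathcal A\to F$. By Dedekind's lemma, the Hankel form $(b,b')\mapsto L_f(bb')$ is nondegenerate. Thus $L_g=L_f(b\,\cdot\,)$ for some $b\in\mathcal A$.

Clearing denominators gives an identity $g_0L_g=\sum_i g_iL_fh_i$ in $\mathcal E$, with $g_0\ne0$. Hence
$$D_g\,a_{g_0}=\sum_i a_{h_i}\,D_f\,a_{g_i}.$$
All entries on the right lie in $V_f$. Some entry in row $o$ on the left is a nonzero complex multiple of $g$. ∎

The ring $B$ is therefore generated by the finite dimensional $\Gamma$-module $V=\sum_{\alpha\in J}V_{P_\alpha}$. So $B$ is finite over $A$, and $H$ is finite. Since $\mathcal V$ is connected, $\Gamma$ is generated by the finite set
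$$\Gamma_P=\{\gamma:\gamma o\in\Sigma_P\}.$$

Let $\tilde X\subset V^*$ be the variety of $B$. It spans $V^*$. The projection $\pi:\tilde X\to X$ is finite and surjective, and its general fibres are $H$-orbits. The Zariski closure $\mathbb G$ of $\Gamma$ in $\mathrm{GL}(V)$ acts faithfully on $\tilde X$, with $(\gamma b)(z)=b(\gamma^{-1}z)$. Let $\mathbb G^0$ be its identity component and put $\Lambda=\Gamma\cap\mathbb G^0$. This group has finite index in $\Gamma$ and is dense in $\mathbb G^0$.

**Corollary 3.6.**

1. *The group $\mathbb G^0$ is transitive on $\tilde X$.*
2. *We have $\dim V_{P^k}=O(k^n)$, and the ball of radius $k$ about $0$ in $I$ has $O(k^n)$ elements.*

*Proof.* 1. By integrality, a nonzero $\Gamma$-stable ideal $\mathfrak b\subset B$ contains a nonzero element $f=\sum b_\alpha P_\alpha$ of $A$. Put $f^*=\sum\bar b_\alpha P_{\alpha^*}$. Then
$$a_{ff^*}(o,o)=\sum_w|a_f(o,w)|^2>0 .$$
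Proposition 3.5.2 gives $1\in V_{ff^*}\subset\mathfrak b$. So a closed $\mathbb G$-orbit must be all of $\tilde X$. As $\tilde X$ is irreducible, $\mathbb G^0$ is transitive.

2. The space $V_{P^k}$ lies in $V^k\subset B$, whose dimension is $O(k^n)$. If $\alpha$ is in the ball, then $P_\alpha$ occurs in $P^k$. By positivity $\Sigma_{P_\alpha}\subset\Sigma_{P^k}$, so $P_\alpha\in V_{P^k}$. ∎

## 4 From the group to a torus

We show in turn that $\mathbb G^0$ is solvable, that it is commutative, and that it is a torus. We then identify $\mathcal V$ with the character lattice of this torus.

### 4.1 Solvability

**Lemma 4.1.** *If $\pi(z)=x_\beta$ and $a_f(\beta,\nu)\ne0$, then $x_\nu=\pi(\gamma^{-1}z)$ for some $\gamma$ with $\gamma o\in\Sigma_f$. In particular, all nodes lie in the image of one $\Gamma$-orbit.*

*Proof.* For $h\in A$, write $\prod_{w\in\Sigma_f}(Z-\phi_w(h))=\sum_j b_jZ^j$ with $b_j\in B$. By (3.2), $\sum_j b_jL_f(h^jg)=0$ for all $g\in A$. Evaluate at $z$ and use (3.1). Since $g$ is arbitrary, $h(x_\nu)$ is a root of $\sum_j b_j(z)Z^j$. The roots of this polynomial are the numbers $h(\pi(\gamma^{-1}z))$ with $\gamma o\in\Sigma_f$. Now choose $h$ to separate the finitely many points involved. The last assertion is the case $\beta=0$. ∎

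**Proposition 4.2.** *The group $\Gamma$ is amenable, and $\mathbb G^0$ is solvable.*

*Proof.* Let $\tilde I\subset\tilde X$ be the preimage of the set of nodes. Call two points of $\tilde I$ adjacent when the indices of their images are adjacent.

*Adjacency is a constructible condition.* Let $s$ bound the degrees in the graph $I$, and let $(g_i)$ be a basis of $A_s$. Over any field, evaluations at $s+1$ distinct points are linearly independent on $A_s$. For $\gamma\in\Gamma_P$, let $U_\gamma$ be the set of $z\in\tilde X$ such that the row $\big(g_j(\pi(\gamma^{-1}z))\big)_j$ lies in the row space of the Hankel matrix $\big(L_P(g_ig_j)(\pi(z))\big)_{i,j}$.

This set is defined by a rank condition, so it is constructible. By (3.2) the condition holds at the generic point, so $U_\gamma$ contains a dense open set. By (3.1), a point $z\in\tilde I$ lies in $U_\gamma$ exactly when $\gamma^{-1}z$ belongs to $\tilde I$ and is adjacent to $z$.

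*Construction of a mean.* Let $\tilde I_k\subset\tilde I$ be the set of points above the ball of radius $k$ about $0$. By Corollary 3.6.2, $|\tilde I_{k+1}|/|\tilde I_k|$ tends to $1$ along a subsequence. Take an ultralimit of the uniform measures on $\tilde I_k$ along this subsequence. It is a finitely additive probability $\mu$ on the subsets of $\tilde X$, carried by $\tilde I$, and
$$\mu(\gamma^{-1}S)\ge\mu(S\cap U_\gamma)\qquad\text{for all }S\subset\tilde X,\ \gamma\in\Gamma_P.\tag{4.1}$$

*Proper closed subsets have measure zero.* Otherwise, let $d<n$ be the least dimension of an irreducible closed set of positive measure, and let $\varepsilon$ be the measure of one such set. Let $\mathcal Z$ be the family of irreducible closed sets of dimension $d$ and measure at least $\varepsilon$. Two members meet in a null set, so $\mathcal Z$ is finite.

Take $Z\in\mathcal Z$. If $U_\gamma\cap Z$ is dense in $Z$, it has full measure in $Z$, and (4.1) gives $\gamma^{-1}Z\in\mathcal Z$. Remove from $Z\cap\tilde I$ those sets $U_\gamma\cap Z$ that are not dense. What remains has positive measure, so it is dense in $Z$. If $z$ is a remaining point and $\pi(z)=x_\beta$, Lemma 4.1 shows that $x_\nu\in\pi(\bigcup\mathcal Z)$ for every neighbour $\nu$ of $\beta$.

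By (3.1), the ideal of $\pi(\bigcup\mathcal Z)$ is then stable under $L_{P_\alpha}$ for $\alpha\in J$, and hence under all $L_f$. This contradicts Lemma 3.1.3.

*Conclusion.* We now have $\mu(U_\gamma)=1$. Applying (4.1) to $S$ and to its complement shows that $\mu$ is $\Gamma$-invariant. Iterated integration gives an invariant mean on $\tilde X^{\dim V}$. This mean is carried by the bases of $V^*$, since a proper linear subspace meets $\tilde X$ in a null set. The group $\Gamma$ acts freely on bases, so it is amenable. By Tits' theorem it has a solvable subgroup of finite index, and the closure of that subgroup contains $\mathbb G^0$. ∎

### 4.2 Growth of the generic graph

Corollary 3.6 bounds only the balls about $0$. We now bound the balls of $\mathcal V$. An *eigenfunction with eigenvalue* $y\in X$ is a nonzero function $u$ on $\mathcal V$ such that $a_fu=f(y)u$ for all $f\in A$. For a character $\theta$ of $\Lambda$, let $\mathcal F_\theta$ be the space of functions $u:\mathcal V\to\mathbb C$ with $u(\ell v)=\theta(\ell)u(v)$ for all $\ell\in\Lambda$.

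**Lemma 4.3.** *The eigenvalues of the eigenfunctions in the spaces $\mathcal F_\theta$ are Zariski dense in $X$.*

*Proof.* Let $N$ be the space of $\Gamma$-equivariant maps $\mathcal V\to B$. It is stable under all $\widehat E$, and it contains the maps $v\mapsto\phi_v(g)$. By Dedekind's lemma and Lemma 3.2, $\widehat EN=0$ implies $E=0$.

Let $A$ act on $N$ by the matrices $a_f$. Since $B$ is a union of finite dimensional $\Gamma$-modules, $N$ is a union of finite dimensional $A$-modules. It is therefore the direct sum of its generalized eigenspaces $N_y$.

The values of an eigenfunction in $N$ span a finite dimensional $\mathbb G$-module. By Proposition 4.2 and the Lie–Kolchin theorem, some nonzero linear form on this module is semi-invariant under $\mathbb G^0$. Composing with it gives an eigenfunction in some $\mathcal F_\theta$, with the same eigenvalue. So it suffices to prove that the closure $X'$ of $\{y:N_y\ne0\}$ is $X$.

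For $\gamma\in\Gamma$, apply Lemma 3.4 to an operator $L_f$ with $\gamma o\in\Sigma_f$. This gives a nonzero $E_\gamma\in\mathcal E$ that is a combination of the $\phi_w$ with $w\in H\gamma o$. If $r\in A\otimes A$ satisfies $r(\gamma o)=0$, then $r*E_\gamma=0$, and so
$$\sum_j a_{r'_j}\,\widehat E_\gamma\,a_{r_j}=0 .$$
These elements $r$ form the ideal of the closed set $\{(\pi(z),\pi(\gamma^{-1}z)):z\in\tilde X\}$. Hence $\widehat E_\gamma$ has a nonzero component from $N_y$ to $N_{y'}$ only if $(y,y')$ lies in that set.

Suppose that $X'\ne X$. Let $N'\subset N$ be an $A$-submodule whose eigenvalues lie in a nonempty closed set $Z$. The module generated by $\widehat E_\gamma N'$ has its eigenvalues in
$$\pi\big(\pi^{-1}(X')\cap\gamma^{-1}\pi^{-1}(Z)\big).$$
By Corollary 3.6.1 we can choose $\gamma\in\Lambda$ so that no component of $\gamma^{-1}\pi^{-1}(Z)$ lies in $\pi^{-1}(X')$. The displayed set then has smaller dimension than $Z$.

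Start from $N'=N$ and repeat this $n$ times. We obtain $\gamma_1,\dots,\gamma_n$ such that
$$E_{\gamma_1}g_1E_{\gamma_2}\cdots g_{n-1}E_{\gamma_n}=0\qquad\text{for all }g_i\in A.$$
This is impossible, since by Dedekind's lemma no $E_\gamma$ vanishes on a nonzero ideal. ∎

**Proposition 4.4.** *The balls of radius $k$ in $\mathcal V$ have $O(k^n)$ elements.*

*Proof.* Put $f=P^k$, so that $\Sigma_f$ is the ball about $o$. For $h\in A$, formula (3.2) writes $L_fhL_f$ as a combination of the $\phi_w$ with $w\in\Sigma_{f^2}$. The coefficient of $\phi_o$ is $\sum_w a_f(o,w)^2\phi_w(h)$.

By Lemma 3.4, choose $r$ that vanishes on $\Sigma_{f^2}\setminus\{o\}$ but not at $o$. Then $r*(L_fhL_f)$ is the multiplication by
$$T(h)=r(o)\sum_{w\in\Sigma_f}a_f(o,w)^2\,\phi_w(h).$$
Applying this operator to $1$ shows that $T(h)\in A$. Passing to matrices, we get
$$\sum_j a_{r'_j}\,D_f\,a_h\,D_f\,a_{r_j}=a_{T(h)}.\tag{4.2}$$

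By Dedekind's lemma, the Hankel form $T(hh')$ has a nonzero minor of size $|\Sigma_f|$. By Lemma 4.3, some eigenfunction $u\in\mathcal F_\theta$ has an eigenvalue $y$ at which this minor is nonzero.

Apply (4.2) to $u$. It shows that $T(h)(y)=0$ for every $h$ in the ideal that annihilates $D_fu$. So the $A$-module generated by $D_fu$ has dimension at least $|\Sigma_f|$. On the other hand, this module consists of maps $u':\mathcal V\to V_f$ with $u'(\ell v)=\theta(\ell)\,\ell(u'(v))$ for $\ell\in\Lambda$. Hence
$$|\Sigma_f|\le[\Gamma:\Lambda]\,\dim V_{P^k},$$
and Corollary 3.6.2 applies. ∎

Let $\mathcal M$ be the vector space with basis $([v])_{v\in\mathcal V}$. We make it an $A$-module by $f[v]=\sum_w a_f(v,w)[w]$. The group $\Gamma$ acts on it by module automorphisms.

**Corollary 4.5.** *The $A$-module $\mathcal M$ is torsion free of finite rank. The group $\mathbb G^0$ is commutative and simply transitive on $\tilde X$.*

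*Proof.* A relation $f\sum_i b_i[v_i]=0$, with distinct $v_i$, gives $f\sum_i b_iQ_{v_i(\beta)}=0$ in $A$ for almost all $\beta$. As $A$ is a domain, $\mathcal M$ is torsion free.

Suppose that $\varrho$ vertices within distance $k_0$ of $o$ are independent over $A$. Then $\varrho\dim A_k\le C(k+k_0)^n$, where $C$ is the constant of Proposition 4.4. Since $\dim A_k\ge\binom{n+k}n$, the rank $\varrho$ of $\mathcal M$ is at most $n!\,C$.

Thus $\Gamma$ embeds in $\mathrm{GL}_\varrho(F)$. It has no unipotent element other than $1$, because a nontrivial permutation of a basis of $\mathcal M$ is never unipotent. By the Lie–Kolchin theorem, a subgroup of finite index is triangularizable over $\bar F$. Its commutators are unipotent, so it is commutative. Hence $\mathbb G^0$ is commutative. A faithful transitive action of a commutative group is simply transitive. ∎

### 4.3 The spectral variety

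The group $\Lambda$ is now finitely generated and commutative. Put $\hat\Lambda=\operatorname{Hom}(\Lambda,\mathbb C^*)$, and let $\mathcal C$ be the image of $A\otimes\mathbb C[\Lambda]$ in $\operatorname{End}\mathcal M$. This algebra is commutative, and it is closed under adjoints for the standard Hermitian product on $\mathcal M$. So it is reduced.

Let $Y\subset X\times\hat\Lambda$ be its variety. Since $\mathcal M$ is finitely generated over $\mathbb C[\Lambda]$, the projection $Y\to\hat\Lambda$ is finite. By Nakayama's lemma, $(y,\theta)\in Y$ exactly when $\mathcal F_\theta$ contains an eigenfunction with eigenvalue $y$.

By Corollary 4.5, $\mathcal C$ is torsion free of finite rank over $A$. So every component of $Y$ has dimension $n$ and dominates $X$. There is also a nonzero $g_0\in A$ such that $\mathcal C[1/g_0]$ is finite étale over $A[1/g_0]$.

Characters in the identity component of $\hat\Lambda$ are trivial on torsion, hence on the stabilizers of vertices. For such characters, $\dim\mathcal F_\theta$ is the number of $\Lambda$-orbits in $\mathcal V$. The image of $Y$ therefore contains this component, and $\dim\hat\Lambda=n$.

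By Proposition 3.3, the formula
$$\gamma\star b=e_{\gamma o}\,\gamma(b)$$
defines a $\mathbb C$-linear action of $\Gamma$ on $K$. On $H$ it is the ordinary action. We call an eigenvector of $\Lambda$ for this action a *twisted monomial*. For $\lambda\in I$, define
$$\kappa_\lambda:\mathcal M\to K,\qquad [v]\mapsto e_v\,\phi_v(P_\lambda).$$
Then $\kappa_\lambda([o])=P_\lambda$. For $u\in\mathcal M$ we have $\kappa_\lambda(\gamma u)=\gamma\star\kappa_\lambda(u)$ and, by (3.2), $\kappa_\lambda(fu)=f(x_\lambda)\kappa_\lambda(u)$. By Dedekind's lemma, $\bigcap_\lambda\ker\kappa_\lambda=0$.

**Proposition 4.6.** *The group $\mathbb G^0$ is a torus $\mathbb T$. If $\tilde X$ is identified with $\mathbb T$ by the choice of an origin, each component of $Y$ is the image under $\pi\times\mathrm{id}$ of a translate of an $n$-dimensional subtorus of $\mathbb T\times\hat\Lambda$.*

*Proof.* If $g_0(x_\lambda)\ne0$, then $\mathcal C$ acts on $\kappa_\lambda(\mathcal M)$ through a reduced finite dimensional algebra. So $\kappa_\lambda(\mathcal M)$ is spanned by twisted monomials. Given $f\in A$, it follows that $P_\lambda$ and $fP_\lambda$ are sums of twisted monomials for almost all $\lambda$, because $\phi_w(g_0)\ne0$ for all $w$.

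The ratio of two twisted monomials is an eigenvector for the ordinary action of $\Lambda$. Its divisor is $\Lambda$-stable, hence empty, so it is a unit of $B$. Thus $F$ lies in the field generated by the units of $B$. That field is $\Gamma$-stable, so it is $K$.

Now $\tilde X\cong\mathbb G^0$ is the product of a torus and a vector group. Its units are the constant multiples of the characters of the torus. So the vector group is trivial.

Let $M$ be the character lattice of $\mathbb T$, and fix a twisted monomial, which we write as $1/\Upsilon$. (We shall see that $\Upsilon$ can be taken as in (2.1).) Up to scalars, the twisted monomials are the $t^m/\Upsilon$. Let $\theta_m\in\hat\Lambda$ be their characters. Since $\Lambda$ is dense in $\mathbb T$, the map $m\mapsto\theta_m/\theta_0$ is an injective homomorphism.

Fix $z_0$ above $x_0$. Let $\Pi$ be the set of pairs $(z,\theta_m)$ with $z\in\Gamma z_0$ and $(\pi(z),\theta_m)\in Y$. Suppose that $c\in\mathcal C$ vanishes on the image of $\Pi$. By Lemma 4.1, $c$ annihilates $\kappa_\lambda(\mathcal M)$ whenever $g_0(x_\lambda)\ne0$. Then $\kappa_\lambda(g_0c\,\mathcal M)=0$ for all $\lambda$, so $g_0c=0$ and $c=0$. The image of $\Pi$ is therefore dense in $Y$.

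The set $\Pi$ lies in a finitely generated subgroup of $\mathbb T\times\hat\Lambda$, and $\mathbb T\times\hat\Lambda$ is a closed subgroup of a torus. Laurent's theorem and the finiteness of $\pi$ complete the proof. ∎

**Proposition 4.7.** *The group $\Lambda$ is simply transitive on $\mathcal V$, and $\Gamma=\Lambda\rtimes H$. For a suitable origin, $H$ acts on $\mathbb T$ by group automorphisms, and there is an isomorphism of tori $\iota:\hat\Lambda\to\mathbb T$ that carries $H$-orbits to $H$-orbits. It satisfies $Y=\{(\pi(\iota\theta),\theta):\theta\in\hat\Lambda\}$ and*
$$f(\iota\theta)=\sum_{\ell\in\Lambda}a_f(o,\ell o)\,\theta(\ell)\qquad\text{for all }f\in A.\tag{4.3}$$

*Proof.* The group $\Gamma/\Lambda$ acts on $\hat\Lambda$ by conjugation and preserves $Y$. It acts faithfully near $\theta=1$. Indeed, an element acting trivially there centralizes a subgroup of finite index in $\Lambda$. It then centralizes $\mathbb T$, so it is a translation.

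By transitivity, the constant function is an eigenfunction. Let $x_+$ be its eigenvalue. The operator $a_P$ acts on $\mathcal F_1$ by an irreducible nonnegative matrix, so $P(x_+)$ is a simple eigenvalue by the Perron–Frobenius theorem. For $\theta$ near $1$, there is thus exactly one point $(x(\theta),\theta)$ of $Y$ near $(x_+,1)$. By uniqueness, the germ $x(\theta)$ is invariant under $\Gamma/\Lambda$.

By Proposition 4.6, a component of $Y$ through $(x_+,1)$ is the image of a translate $Z_1$ of a subtorus. Choose the origin of $\mathbb T$ so that $(1,1)\in Z_1$ and $\pi(1)=x_+$. The projections of $Z_1$ to $\mathbb T$ and to the identity component of $\hat\Lambda$ are isogenies. They define a local isomorphism $\iota$ from $\hat\Lambda$ to $\mathbb T$, with $x(\theta)=\pi(\iota\theta)$.

For $\gamma\in\Gamma/\Lambda$, the germ $\iota\gamma\iota^{-1}$ fixes the origin and preserves $\pi$. The general fibres of $\pi$ are $H$-orbits, so this germ agrees with an element of $H$. The stabilizer $H_1$ of the origin in $H$ thus has at least $[\Gamma:\Lambda]$ elements. It meets $\Lambda$ trivially, so $\Gamma=\Lambda\rtimes H_1$.

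It follows that $\Lambda$ is transitive on $\mathcal V$. Being commutative and faithful, it is simply transitive, and $H=H_1$. So $H$ acts on $\mathbb T$ by group automorphisms. Every $\mathcal F_\theta$ is now a line, and $Y$ is the graph of the map $x:\hat\Lambda\to X$ for which $f(x(\theta))$ is the right side of (4.3).

It remains to see that $Z_1$ is the graph of an isomorphism. We use two inequalities.

* If $\theta$ is unitary, then $P(x(\theta))\le P(x_+)$, with equality only for $\theta=1$. This holds because $a_P$ is symmetric and nonnegative and $\mathcal V$ is connected.
* If $z\in\mathbb T$ is real and positive, then $P(z)\ge P(x_+)$. Indeed, comparing the two expressions for $P$ on $Z_1$ shows that $P\in\mathbb C[M]$ has nonnegative coefficients and is invariant under inversion.

Take any component of $\hat\Lambda$, and a translate $Z_2$ that maps onto the corresponding component of $Y$. The points of $Z_2$ with $\theta$ unitary project onto a coset of the compact torus of $\mathbb T$. Such a coset contains a positive point. The two inequalities force $\theta=1$ there, so $\hat\Lambda$ is connected.

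If $(1,\theta)\in Z_1$, then $\theta$ has finite order, and the first inequality gives $\theta=1$. If $(z,1)\in Z_1$, then translation by $z$ preserves $\pi$. It therefore belongs to $H$, and $z=1$. So both projections of $Z_1$ are isomorphisms. ∎

## 5 Recovering the root system

We now have $A\subset\mathbb C[M]^H$, with $H\subset\mathrm{GL}(M)$. By (4.3), each $P_\alpha$ is a Laurent polynomial with nonnegative coefficients, and $P_{\alpha^*}(t)=P_\alpha(t^{-1})$. Moreover, the supports of the powers $P^k$ exhaust $M$. In this section we show that $\Upsilon$ is a Weyl denominator and deduce the classification.

### 5.1 The denominator

Put $y_m=\iota\theta_m$. Then $y_m=y_0\,\tau(m)$ for an injective homomorphism $\tau:M\to\mathbb T$.

The group $H$ permutes the lines spanned by the twisted monomials $t^m/\Upsilon$. So the divisor of $\Upsilon$ is $H$-stable, and we get an action $m\mapsto\sigma\cdot m$ of $H$ on $M$. It satisfies
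$$\sigma\cdot(m+m')=\sigma\cdot m+\sigma m',\qquad \{y_{\sigma\cdot m}:\sigma\in H\}=Hy_m .$$

**Lemma 5.1.** *Each $\Upsilon P_\lambda$ is a Laurent polynomial. If $m$ belongs to its support $C_\lambda$, then $\pi(y_m)=x_\lambda$. In particular $\Upsilon\in\mathbb C[M]$, and the sets $C_\lambda$ are pairwise disjoint.*

*Proof.* By Proposition 4.7, $\mathcal M\cong\mathbb C[M]$ is a finitely generated $A$-module. So $\kappa_\lambda(\mathcal M)$ is finite dimensional, and so is the span of the $\Lambda$-translates of $\Upsilon P_\lambda$. The poles of these translates lie in a fixed divisor. Since $\Lambda$ is dense, there are no poles.

If $m\in C_\lambda$, then $t^m/\Upsilon$ belongs to $\kappa_\lambda(\mathcal M)$. Hence $(x_\lambda,\theta_m)\in Y$, which means $\pi(y_m)=x_\lambda$. ∎

Put $\Psi_m=\sum_{\sigma\in H}\sigma(t^m/\Upsilon)$. For an $H$-invariant Laurent polynomial $f=\sum_m f_mt^m$ we have
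$$f\,\Psi_{m_0}=\sum_m f_m\,\Psi_{m_0+m}.\tag{5.1}$$

**Lemma 5.2.** *For every finite $\Delta\subset M$ there is $m_0\in M$ with the following properties. The orbits $H\cdot(m_0+m)$, for $m\in\Delta$, are free and pairwise distinct. Each $\Psi_{m_0+m}$ with $m\in\Delta$ is a nonzero multiple of a basis element.*

*Proof.* We may assume that $\Delta$ is the support of some $P^k$. For $z$ in a dense open subset of $\mathbb T$, the $H$-orbits of the points $z\tau(m)$, for $m\in\Delta$, are free and distinct, and each is a whole fibre of $\pi$. The nodes are dense, so some node $x_\lambda$ has its fibre in this open set. Take $m_0\in C_\lambda$. The assertion on the orbits then holds.

Let $m\in\Delta$ and suppose that $m_0+m\in C_\nu$. By Lemma 5.1, $C_\nu\subset H\cdot(m_0+m)$. Being invariant, $P_\nu$ is then a multiple of $\Psi_{m_0+m}$. The case $m=0$ gives $\Psi_{m_0}\in A$.

By (5.1), every $m_0+m$ with $m\in\Delta$ lies in the support of $\Upsilon P^k\Psi_{m_0}$. Since $P^k\Psi_{m_0}\in A$, it does lie in some $C_\nu$. ∎

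**Proposition 5.3.** *There is a Chebyshev datum $(M,H,R)$ such that $\Upsilon$ equals $\prod_{\rho\in R^+}(1-t^{-\rho})$ up to a unit of $\mathbb C[M]$.*

*Proof.* Apply Lemma 5.2 to a set $\Delta$ whose monomials generate $\mathbb C[M]$ as an $A$-module. It shows that the trace from $K$ to $F$ of $b/\Upsilon$ lies in $A$ for all $b\in\mathbb C[M]$. So $1/\Upsilon$ lies in the inverse different of $\mathbb C[M]$ over $\mathbb C[M]^H$.

In characteristic zero, the different vanishes to order $e-1$ along a prime divisor whose inertia group has order $e$ [Se, Ch. III, §6]. A nontrivial element of $H$ that fixes a divisor pointwise is a reflection, and it is determined by that divisor. Hence $\Upsilon$ has only simple zeros, and they lie in the fixed sets of reflections.

For a reflection $s\in H$, write $m-sm=\langle m,b^\vee\rangle b$, with $b\in M$ primitive and $\langle b,b^\vee\rangle=2$. The fixed set of $s$ is $\{t^b=1\}$ if $b^\vee$ is primitive. Otherwise $b^\vee$ is divisible by $2$, and the fixed set is $\{t^{2b}=1\}$. Up to a unit, $\Upsilon$ is therefore a product with one factor for each reflection, chosen from
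$$1,\qquad t^b-1,\qquad t^{2b}-1,\qquad t^b+1 .$$
The last two can occur only if $b^\vee$ is divisible by $2$.

Suppose that the factor of $s$ is $t^b+1$. Take initial forms with respect to a real linear form on $M$ whose kernel is $\mathbb Zb$. The initial form of $\Upsilon$ is a unit times $t^b+1$, and that of $P_\lambda$ has nonnegative coefficients. So every $C_\lambda$ contains two points that differ by $b$.

Now apply Lemma 5.2 with $\Delta=\{0\}\cup Hb$. The orbit $H\cdot m_0$ is one of the sets $C_\lambda$. Hence $\sigma\cdot m_0+b\in H\cdot m_0$ for some $\sigma\in H$, and so $m_0+\sigma^{-1}b\in H\cdot m_0$. This contradicts the distinctness of the orbits.

All nontrivial factors are thus of the form $t^\rho-1$, with $m-sm\in\mathbb Z\rho$ for all $m$. Let $R$ be the set of these $\pm\rho$. It is $H$-stable because the divisor of $\Upsilon$ is. ∎

### 5.2 Proof of Theorem 2.5

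We were free to choose the twisted monomial $1/\Upsilon$, so we may take $\Upsilon$ as in (2.1). Each $P_\lambda$ is a combination of the $\Xi_O$. The Laurent polynomials $\Upsilon\,\Xi_O$ have pairwise disjoint supports, and so do the $\Upsilon P_\lambda$. Hence no $\Xi_O$ occurs in two different $P_\lambda$.

Suppose that some $\Xi_O$ occurs in no $P_\lambda$, or that some $P_\lambda$ involves more than one $\Xi_O$. In either case there is a nonzero $f\in\mathbb C[M]^H$ that is orthogonal to $A$ for the weight $|\Upsilon|^2$ on the compact torus.

Apply Lemma 5.2 with $\Delta=\{0\}\cup\operatorname{supp}f$, and put $\Psi=\Psi_{m_0}$. Then $\Psi\in A$, and $f\Psi\in A$ by (5.1). On the compact torus $\overline{P_\alpha}=P_{\alpha^*}$, so $\overline\Psi\in A$. Thus $f$ is orthogonal to $f\Psi\overline\Psi$, which says that
$$\int|f\,\Psi\,\Upsilon|^2=0 .$$
This is absurd.

So the $P_\lambda$ are multiples of the $\Xi_O$, every $O$ occurs exactly once, and $A=\mathbb C[M]^H$. The multiples are positive because $P_\lambda$ and $\Xi_O$ have nonnegative coefficients. Finally $O(\lambda)\subset C_\lambda$, so Lemma 5.1 gives the assertion on the nodes. ∎

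### 5.3 Polynomial rings and fusion rings

By the theorem of Steinberg and Farkas [St, Fa; Lo, §7.1], $\mathbb C[M]^H$ is a polynomial ring if and only if $M$ is the weight lattice of a reduced root system $\Phi$ and $H$ is its Weyl group.

**Corollary 5.4.** *Up to a polynomial change of variables and positive scalars, the admissible bases of $\mathbb C[X_1,\dots,X_n]$ are the Chebyshev bases of the following data. Take a root system $\Phi$ of rank $n$, with weight lattice $M$ and Weyl group $H$. Form $R$ from $\Phi$ by keeping, deleting or halving each $H$-orbit of roots. Halving is allowed only for the long roots of a component of type $C_k$, where $C_1=A_1$ and $C_2=B_2$.*

*Proof.* By Theorem 2.5 and Proposition 2.3, we only have to list the possible sets $R$. Every reflection of $H$ is $s_\varphi$ for some $\varphi\in\Phi$, and $(1-s_\varphi)M=\mathbb Z\varphi$. So a root $\rho\in R$ with $s_\rho=s_\varphi$ must satisfy $\varphi\in\mathbb Z\rho$. As $\langle\rho,\varphi^\vee\rangle$ is an integer, $\rho$ is $\pm\varphi$ or $\pm\varphi/2$.

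We have $\varphi/2\in M$ exactly when all the Cartan integers $\langle\varphi,\psi^\vee\rangle$ are even. This singles out the long roots of type $C_k$. Conversely, each listed choice satisfies Definition 2.2. ∎

For irreducible $\Phi$ the choices are as follows.

| Type of $\Phi$ | Choices of $R$ | Bases |
|---|---|---|
| $A_n\ (n\ge2)$, $D_n\ (n\ge4)$, $E_6$, $E_7$, $E_8$ | 2 | first and second kind |
| $A_1$ | 3 | first, second and fourth kind |
| $B_n\ (n\ge3)$, $F_4$, $G_2$ | 4 | both kinds and the two hybrids of [MMP] |
| $C_n\ (n\ge2)$ | 6 | both kinds, the two hybrids, and two bases with halved long roots |

When all $\eta_\alpha$ equal $1$, property (O) is the reciprocity axiom of a fusion ring, and (C) is the symmetry of a Verlinde matrix.

**Corollary 5.5.** *Let $\mathcal R$ be a commutative ring with a $\mathbb Z$-basis $(P_\alpha)$ that contains $P_0=1$. Assume that its structure constants are nonnegative and satisfy $c_{\alpha\beta}^\nu=c_{\alpha^*\nu}^\beta$ for an involution $*$. Assume further that:*

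1. *$\mathcal R\otimes\mathbb C$ is a finitely generated domain;*
2. *some ring homomorphism $d:\mathcal R\to\mathbb R$ is positive on the basis;*
3. *there is a symmetric matrix $S$, with all $S_{0\beta}\neq0$, such that the maps $P_\alpha\mapsto S_{\alpha\beta}/S_{0\beta}$ are pairwise distinct ring homomorphisms.*

*Then $\mathcal R$ is the representation ring of a connected reductive group, and the $P_\alpha$ are its irreducible characters. Conversely, all such rings have these properties.*

*Proof.* We may assume that $\mathcal R\ne\mathbb Z$. If $c_{\alpha\beta}^\nu\ne0$, then $d(P_\beta)\le d(P_{\alpha^*})\,d(P_\nu)$. Hence $\sum_\nu c_{\alpha\beta}^\nu\le d(P_\alpha)\,d(P_{\alpha^*})$, and the basis is admissible with $\eta_\alpha=1$.

Write $P_\alpha=b\,\Xi_O$ with $b>0$. Then $1=c_{\alpha^*\alpha}^0=b^2|O|$. The weights in $O$ have equal length, so $b$ is the coefficient of $t^m$ in $P_\alpha$ for $m\in O$. The matrices $a_\alpha$ have integer entries, so (4.3) shows that $b$ is an integer. Thus $b=|O|=1$ for every $O$, and $H=\mathcal W$. The converse follows from Proposition 2.3, with $d$ the dimension. ∎

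## 6 Final Comments

Theorem 2.5 fails, already in one variable, under each of the following relaxations.

* *Without the bound in (P).* The monic Charlier polynomials with parameter $1$ have nonnegative integer linearization coefficients [Ze] and satisfy (O) and (C).
* *Without integrality in (P).* The continuous $q$-ultraspherical polynomials, with parameters in $(0,1)$, satisfy all the other conditions. Our proof does allow nonnegative real coefficients if, for each $\alpha$, they take finitely many values and the number of terms is bounded.
* *Without (O).* The monomials of $\mathbb C[X_1]$ satisfy (P) and (C).
* *Without (C).* Put $\Theta_k=t^k+t^{-k}$ and $p_k=2\Theta_k+\Theta_{k-2}$. Then $p_0=3+p_2/2$, and for $1\le j\le k$,
$$p_jp_k=2p_{k+j}+2p_{k-j}+p_{k+j-2}+p_{k-j+2}.$$
So the basis $1,2p_1,2p_2,\dots$ of $\mathbb C[\Theta_1]$ satisfies (P), and it is orthogonal by Favard's theorem. The squares of its off-diagonal Jacobi parameters are $1,\frac32,1,1,\dots$, so it is not a Chebyshev basis.

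The interpolation algorithm of [HS] does not use (O), although all three families it treats satisfy it. We have not classified the bases that satisfy (P) and (C) alone. They include the monomial symmetric polynomials and the Schur polynomials. These examples suggest that the torus should then be replaced by a toric monoid.

## References

[Ch] I. Cherednik, Macdonald's evaluation conjectures and difference Fourier transform, *Invent. Math.* 122 (1995).

[DG] J. J. Duistermaat and F. A. Grünbaum, Differential equations in the spectral parameter, *Comm. Math. Phys.* 103 (1986).

[Fa] D. R. Farkas, Reflection groups and multiplicative invariants, *Rocky Mountain J. Math.* 16 (1986).

[Fu] H. Furstenberg, A note on Borel's density theorem, *Proc. Amer. Math. Soc.* 55 (1976).

[HS] E. Hubert and M. F. Singer, Sparse interpolation in terms of multivariate Chebyshev polynomials, arXiv:2001.09144.

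[HW] M. E. Hoffman and W. D. Withers, Generalized Chebyshev polynomials associated with affine Weyl groups, *Trans. Amer. Math. Soc.* 308 (1988).

[KLV] D. Kazhdan, M. Larsen and Y. Varshavsky, The Tannakian formalism and the Langlands conjectures, arXiv:1006.3864.

[Kr] R. Krishnamoorthy, Correspondences without a core, *Algebra Number Theory* 12 (2018).

[KRO] S. Kunis, T. Römer and U. von der Ohe, Learning algebraic decompositions using Prony structures, arXiv:1907.01547.

[La] M. Laurent, Équations diophantiennes exponentielles, *Invent. Math.* 78 (1984).

[Le] D. A. Leonard, Orthogonal polynomials, duality and association schemes, *SIAM J. Math. Anal.* 13 (1982).

[Lo] M. Lorenz, *Multiplicative Invariant Theory*, Springer, 2005.

[MMP] R. V. Moody, L. Motlochová and J. Patera, Gaussian cubature arising from hybrid characters of simple Lie groups, arXiv:1202.4415.

[Se] J.-P. Serre, *Local Fields*, Springer, 1979.

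[St] R. Steinberg, On a theorem of Pittie, *Topology* 14 (1975).

[Te] P. Terwilliger, Two relations that generalize the $q$-Serre relations and the Dolan–Grady relations, in *Physics and Combinatorics 1999*, World Scientific, 2001.

[Ti] J. Tits, Free subgroups in linear groups, *J. Algebra* 20 (1972).

[Ze] J. Zeng, Linéarisation de produits de polynômes de Meixner, Krawtchouk, et Charlier, *SIAM J. Math. Anal.* 21 (1990).
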